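\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\title{Obtaining the discriminative Naive Bayes by a choice of reference measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior law of the Naive Bayes has two expressions. The generative one uses the densities of the observations given the label. The discriminative one, which is the main result of Azeraf, Monfrini, and Pieczynski (2020), uses only the prior and the posteriors given one observation. The usual proof goes from the first to the second by applying the Bayes rule to each factor and then cancelling the marginal densities. We remove both operations: when the density of each observation is taken with respect to its own law, the generative expression already is the discriminative one. The proof has three sentences and holds on arbitrary measurable spaces. Its ingredients are classical, and the saving is modest, since the usual proof is itself short. Two other choices of reference measure prove the converse part of the same authors' result on the Logistic Regression.
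\end{abstract}

\section{Introduction}

Consider a hidden label $x$ in $\Lambda_X=\{\lambda_1,\ldots,\lambda_N\}$, to be estimated from observations $y_{1:T}=(y_1,\ldots,y_T)$. A classifier is called generative when it reaches the posterior $p(x\mid y_{1:T})$ through the joint law, and discriminative when it does without this law \cite{ng}. The Naive Bayes is the standard example of the first kind, and the Logistic Regression of the second. Azeraf, Monfrini, and Pieczynski \cite{amp} showed that the Naive Bayes meets both definitions, because its posterior is proportional to $p(x)^{1-T}\prod_t p(x\mid y_t)$. They deduced that it contains the Logistic Regression.

This formula is also known as the product rule for combining classifiers \cite{kittler}. Versions of it appear in the aggregation of expert opinions \cite{bordley}, in the Bayesian committee machine \cite{tresp}, and in simulation-based inference \cite{geffner}, and it is extended to other generative models in \cite{amp2}. The proofs known to us follow one plan, whose shortest form is recalled in the appendix. One writes the generative formula, inverts each of its $T$ factors with the Bayes rule, and eliminates the product $p(y_1)\cdots p(y_T)$ that the inversions have introduced.

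However, the generative formula is valid for densities with respect to any reference measures, and this freedom makes the last two steps unnecessary. We use the classical fact that the ratio of the posterior to the prior is itself a likelihood. It underlies Blackwell's standard form of an experiment \cite{blackwell} (see \cite[Appendix B]{wang} for a recent account) and the scaled likelihoods of speech recognition \cite{bourlard}. Taking a mixture of the laws of a model as reference measure is also a device of Halmos and Savage \cite{halmos}. Neither this fact nor the formula is ours. Our contributions concern the proofs:
\begin{enumerate}
    \item We obtain the main result of \cite{amp}, its Proposition 1, as an instance of the generative formula, with no inversion, no cancellation, and no assumption on the observation spaces.
    \item We prove by the same method the converse in Proposition 2 of \cite{amp}, which is asserted there without the construction of a Naive Bayes law.
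\end{enumerate}

Section 2 recalls the model, proves the main result, and compares the proof with the usual one. Section 3 deals with the Logistic Regression, and Section 4 concludes.

\section{The discriminative Naive Bayes as an instance of the generative one}

\subsection{The model and its generative formula}

Each $y_t$ takes its values in a measurable space $\Omega_{Y_t}$. The law of $(x,y_{1:T})$ is a Naive Bayes if $y_1,\ldots,y_T$ are independent given $x$. We keep the notations of \cite{amp}:
\begin{itemize}
    \item $\pi(i)=p(x=\lambda_i)$, assumed positive so that $\pi(i)^{1-T}$ is defined;
    \item $L^{(t)}_{y_t}(i)=p(x=\lambda_i\mid y_t)$.
\end{itemize}
As usual, the conditional probability given a random variable $z$ of law $P_z$ is defined by
\begin{align}
\mathbb{P}(x=\lambda_i,\ z\in A)=\int_A p(x=\lambda_i\mid z)\,dP_z \qquad\text{for every measurable } A.
\label{eq_def}
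\end{align}
This determines it almost surely, and equalities between conditional probabilities are meant in that sense. In the discrete case, they hold at every point of positive probability.

Suppose that, given $x=\lambda_i$, each $y_t$ has a density $b_i^{(t)}$ with respect to a $\sigma$-finite measure $\mu_t$ that does not depend on $i$. The generative formula is
\begin{align}
p(x=\lambda_i\mid y_{1:T})=\frac{\pi(i)\prod_{t=1}^T b_i^{(t)}(y_t)}{\sum_{j=1}^N\pi(j)\prod_{t=1}^T b_j^{(t)}(y_t)}.
\label{eq_gen}
\end{align}
It is the starting point of the usual proof too, and its justification is the same for all $\mu_t$. Call $f_i$ the numerator and $f$ the denominator. By conditional independence, $\mathbb{P}(x=\lambda_i,\ y_{1:T}\in A)=\int_A f_i\,d(\mu_1\otimes\cdots\otimes\mu_T)$. Summing over $i$ shows that $y_{1:T}$ has density $f$. Hence $f(y_{1:T})>0$ almost surely, and $f_i/f$ satisfies (\ref{eq_def}).

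\subsection{Choosing the reference measures}

The customary choice of $\mu_t$ is the counting measure or the Lebesgue measure. Another choice gives the main result of \cite{amp}.

\paragraph{Proposition 1.} For every Naive Bayes and every $\lambda_i\in\Lambda_X$,
\begin{align}
p(x=\lambda_i\mid y_{1:T})=\frac{\pi(i)^{1-T}\prod_{t=1}^T L^{(t)}_{y_t}(i)}{\sum_{j=1}^N\pi(j)^{1-T}\prod_{t=1}^T L^{(t)}_{y_t}(j)}.
\label{eq_dis}
\end{align}

\paragraph{Proof.} Take for $\mu_t$ the law of $y_t$. Definition (\ref{eq_def}) with $z=y_t$, divided by $\pi(i)$, says that
\[
b_i^{(t)}(y_t)=L^{(t)}_{y_t}(i)\,/\,\pi(i)
\]
is a density of $y_t$ given $x=\lambda_i$ with respect to $\mu_t$. For these densities, (\ref{eq_gen}) is (\ref{eq_dis}). \hfill$\square$

\bigskip

The usual proof applies the Bayes rule $T+1$ times, once to $y_{1:T}$ and once to each $y_t$. Here it is applied once, in (\ref{eq_gen}). The marginal densities $p(y_t)$ never appear, so there is nothing to cancel and no need to set aside their zeros. Nor does one have to assume or construct densities beforehand, since the functions in the statement are the densities. The proof also explains why the law of the observations need not be known: it serves only as a reference measure, and (\ref{eq_gen}) does not display its reference measures.

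The simplification goes no further than this. Both proofs rest on (\ref{eq_gen}) and on the same relation between likelihood and posterior, which we read off the definition instead of deriving it from given densities. For discrete observations, the usual proof can be compressed into one line, and ours saves operations rather than space.

\paragraph{Remark.} One may prefer to fix finite densities and define all posteriors pointwise by the Bayes rule. Then (\ref{eq_dis}) holds at every point where $f(y_{1:T})>0$. This is Proposition 1 for binary observations with success probabilities $\varepsilon\, b_i^{(t)}(y_t)$, for a small $\varepsilon>0$, at the outcome where all succeed.

\section{The Logistic Regression: two other reference measures}

\subsection{The logistic forms}

From now on $\Omega_{Y_t}=\mathbb{R}$, and $\propto$ denotes equality up to a positive factor that does not depend on $i$. A Logistic Regression is a classifier of the form
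\begin{align}
p(x=\lambda_i\mid y_{1:T})\propto\exp(W_i\cdot y_{1:T}+\beta_i),
\label{eq_lr}
\end{align}
with $W_i=(W_{i,1},\ldots,W_{i,T})\in\mathbb{R}^T$ and $\beta_i\in\mathbb{R}$. We call $L^{(t)}$ logistic if, for some real numbers $a_i^{(t)}$ and $c_i^{(t)}$,
\begin{align}
L^{(t)}_{y_t}(i)\propto\exp\big(a_i^{(t)}y_t+c_i^{(t)}\big).
\label{eq_l}
\end{align}

\subsection{From one model to the other}

Proposition 2 of \cite{amp} states that logistic $L^{(t)}$ yield a Logistic Regression, and conversely. If the converse is to produce a Naive Bayes law, matching the coefficients is not enough, because (\ref{eq_def}) imposes $\mathbb{E}[L^{(t)}_{y_t}(i)]=\pi(i)$ for every $t$. The converse can also be read as a statement about a given Naive Bayes. Parts (b) and (c) below cover the two readings.

Part (a) is the computation of \cite{amp} in abbreviated form. Part (b) reverses the textbook passage from Gaussian classes to a logistic posterior \cite[Section 4.2]{bishop}; for finite observation spaces, related constructions are given in \cite{khosravi,amp3}. Part (c) uses the description of the logistic model by exponential density ratios \cite{anderson}, and is close to known results on the collapsibility of logistic coefficients \cite{guo}.

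\paragraph{Proposition 2.} The two models are related as follows.
\begin{enumerate}
    \item[(a)] For any positive $\pi$ and any logistic $L^{(1)},\ldots,L^{(T)}$, the classifier (\ref{eq_dis}) is a Logistic Regression.
    \item[(b)] Every Logistic Regression is the posterior of a Naive Bayes whose $L^{(t)}$ are logistic.
    \item[(c)] If the posterior of a Naive Bayes is a Logistic Regression, then its $L^{(t)}$ are logistic.
\end{enumerate}

\paragraph{Proof.} (a) Inserting (\ref{eq_l}) into (\ref{eq_dis}) gives (\ref{eq_lr}), with $W_{i,t}=a_i^{(t)}$ and $\beta_i=(1-T)\log\pi(i)+\sum_t c_i^{(t)}$.

\medskip

(b) Let $\pi(i)\propto\exp(\beta_i+\|W_i\|^2/2)$ and, given $x=\lambda_i$, let the $y_t$ be independent with laws $\mathcal{N}(W_{i,t},1)$. Take $\mu_t=\mathcal{N}(0,1)$, so that
\[
b_i^{(t)}(y_t)=\exp\big(W_{i,t}\,y_t-W_{i,t}^2/2\big).
\]
Then (\ref{eq_gen}) is (\ref{eq_lr}), and (\ref{eq_gen}) for the single observation $y_t$ has the form (\ref{eq_l}).

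\medskip

(c) Take for $\mu_t$ the law of $y_t$ given $x=\lambda_1$, and set $a_i^{(t)}=W_{i,t}-W_{1,t}$. By (\ref{eq_lr}),
\[
p(x=\lambda_i\mid y_{1:T})=p(x=\lambda_1\mid y_{1:T})\;e^{\beta_i-\beta_1}\prod_{t=1}^T\exp\big(a_i^{(t)}y_t\big).
\]
By (\ref{eq_def}), the law of $y_{1:T}$ given $x=\lambda_i$ therefore has a density $C_i\prod_t\exp(a_i^{(t)}y_t)$ with respect to its law given $x=\lambda_1$, which is $\mu_1\otimes\cdots\otimes\mu_T$. Integrating out the other coordinates gives $b_i^{(t)}(y_t)=C_{i,t}\exp(a_i^{(t)}y_t)$, where the constant $C_{i,t}$ is positive and finite because the total mass is one. So (\ref{eq_gen}) for the single observation $y_t$ has the form (\ref{eq_l}). \hfill$\square$

\section{Conclusion}

The generative and discriminative expressions of the Naive Bayes are one formula, written with different reference measures. The marginal laws of the observations give the discriminative expression. The standard Gaussian law realizes every Logistic Regression, and the laws given one label show that a logistic posterior forces logistic $L^{(t)}$. One could try the same approach on the models of \cite{amp2} in which the observations remain dependent given the label, with transition kernels in place of the measures $\mu_t$.

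\section*{Appendix}

For comparison, here is the usual proof of Proposition 1, in the shortest form we know. It is not used above. Fix densities $b_i^{(t)}$, introduce the marginal densities $p(y_t)=\sum_j\pi(j)b_j^{(t)}(y_t)$, and restrict attention to points where the joint density of $y_{1:T}$, and hence every $p(y_t)$, is positive. Then
\begin{align*}
p(x=\lambda_i\mid y_{1:T})
&\propto\pi(i)\prod_{t=1}^T b_i^{(t)}(y_t) &&\text{by (\ref{eq_gen}),}\\
&=\pi(i)\prod_{t=1}^T\frac{L^{(t)}_{y_t}(i)\,p(y_t)}{\pi(i)} &&\text{by the Bayes rule for each } y_t,\\
&\propto\pi(i)^{1-T}\prod_{t=1}^T L^{(t)}_{y_t}(i) &&\text{by cancelling } \textstyle\prod_t p(y_t).
\end{align*}
The last expression is the function $\delta(i)$ of \cite{amp}, and the cancelled factor is the $1/\kappa(y)$ of \cite{amp2}. With the reference measures of Section 2.2, the first line is already the last.

\end{document}
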